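\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assm}{Assumption}
\def\X{{\cal X}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\tr{\mathrm{tr}}
\def\Vm{V_{\max}}

\title{Sharp Burn-in and Exact Rate of Convergence for LSTD($\lambda$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study LSTD($\lambda$) on one $\beta$-mixing trajectory, and ask how many samples it needs before its error is governed by its asymptotic covariance. Let $d$ be the number of features, $K\ge d$ their maximal leverage, $\tau$ the mixing time, $H=1/(1-\gamma)$ and $H_\lambda=(1-\lambda\gamma)H$. We prove a time-uniform high-probability bound that holds from $\tilde O(K(\tau+H))$ samples on, whereas that of Tagorti and Scherrer (2014) requires at least of order $K^2H^2\tau$. On every problem, our bound matches the law of the iterated logarithm, including the constant. For slowly mixing chains, we also determine up to logarithms the worst-case sample size from which the error agrees with its first-order term. It is $K\tau H_\lambda$ in the energy norm and $K\tau H_\lambda\min\{d,H_\lambda\}$ in the usual quadratic norm. No estimator attains the problem-dependent rate before the first of these thresholds.
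\end{abstract}

\section{Introduction}

LSTD($\lambda$) \cite{boyan} fits a linear approximation of the value function of a policy by solving an empirical system $\hat A\hat\theta=\hat b$. It converges almost surely \cite{nedic} and is asymptotically normal \cite{konda}. Following the analysis of $\lambda=0$ by Lazaric et al.\ \cite{lazaric}, Tagorti and Scherrer \cite{ts} proved a $\tilde O(1/\sqrt n)$ rate for $\lambda\in(0,1)$, valid simultaneously for all $n$ beyond a burn-in.\footnote{$\tilde O$ hides logarithmic factors, and constants that depend on the exponent $\kappa$ of Assumption~\ref{a:mix}. The letter $c$ denotes a sufficiently large universal constant, which may change from line to line.} Their rate does not reflect the actual variance of the algorithm, and their burn-in is quadratic in both the dimension and the horizon.

Later work sharpened the rate. Duan and Wainwright \cite{dw} bound the error of multi-step kernel LSTD by a horizon factor times a noise level, and prove minimax lower bounds. For averaged TD($\lambda$), Mou et al.\ \cite{mpwb} obtain a mean-squared bound whose leading term is proportional to the asymptotic variance. Their sample-size condition is linear in the dimension and the mixing time, but quadratic in the horizon in the worst case. For averaged TD(0), high-probability bounds appear in \cite{samsonov,wwr}, the latter matching the asymptotic variance up to logarithms, and \cite{kb} removes the dependence on the conditioning for independent samples. For elliptic diffusions, Mou \cite{mou} analyzes LSTD in a Sobolev norm, the continuous-time analogue of our energy norm. As far as we know, the optimal dependence of the burn-in on the horizon has remained open. We address this question, and obtain the exact rate along the way.

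The usual argument requires $\|A^{-1}\|_2\|\hat A-A\|_2<1$, where $A$ is the limit of $\hat A$, and this costs the square of the horizon. We show instead that $\hat A$ fluctuates little, on the left and on the right, in the directions where $A$ is nearly singular.

Section~\ref{s:back} fixes the notation. Section~\ref{s:main} states the upper bound (Theorem~\ref{t:main}) and two lower bounds (Theorems~\ref{t:any} and~\ref{t:lstd}). They are proved in Sections~\ref{s:proof} and~\ref{s:lower}, and Section~\ref{s:conc} lists what remains open.

\section{LSTD($\lambda$) and related background}\label{s:back}

Let $(X_i)_{i\in\mathbb Z}$ be a stationary Markov chain on a finite or countable set $\X$, with kernel $P$ and marginal $\mu$. Irreducibility is not needed, and suprema over states or trajectories are essential suprema. Given $\gamma\in(0,1)$ and a reward with $|r|\le R_{\max}$, the value function is $v=(I-\gamma P)^{-1}r$. For $\lambda\in[0,1]$ we write
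\[
\rho=\lambda\gamma,\qquad m=\frac1{1-\rho},\qquad H=\frac1{1-\gamma},\qquad H_\lambda=\frac Hm,\qquad \Vm=HR_{\max}.
\]
We use $|\cdot|$ for the Euclidean norm, $|u|_W^2=u^TWu$, $\|\cdot\|_2$ for the spectral norm, and $\|Y\|_{L^2}^2=\E\|Y\|_2^2$.

Let $\phi:\X\to\R^d$ be the features, $\Phi$ the matrix with rows $\phi(x)^T$, and $\phi_i=\phi(X_i)$.
\begin{assm}\label{a:feat}
The coordinates of $\phi$ are bounded by $L$, and $M_\mu=\E[\phi_0\phi_0^T]$ has smallest eigenvalue $\nu>0$.
\end{assm}
Let $K$ be a bound on the leverage $\phi(x)^TM_\mu^{-1}\phi(x)$. Taking expectations shows that $K\ge d$, and $K=dL^2/\nu$ is always admissible. We put $d_\lambda=\min\{d,H_\lambda\}$.

From $X_1,\dots,X_{n+1}$, the algorithm forms
\[
z_i=\sum_{k=1}^i\rho^{i-k}\phi_k,\qquad
\hat A=\frac1n\sum_{i=1}^nz_i(\phi_i-\gamma\phi_{i+1})^T,\qquad
\hat b=\frac1n\sum_{i=1}^nz_ir(X_i),
\]
and returns $\hat v_\lambda=\Phi\hat\theta$ with $\hat\theta=\hat A^{-1}\hat b$. Its limit is $v_\lambda=\Phi\theta$, where $\theta=A^{-1}b$, $b=\sum_{k\ge0}\rho^k\E[\phi_0r(X_k)]$ and
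\[
A=\Phi^T\mathrm{diag}(\mu)(I-\gamma P)(I-\rho P)^{-1}\Phi=M_\mu-\sum_{k\ge1}\pi_k\E[\phi_0\phi_k^T],\qquad \pi_k=(\gamma-\rho)\rho^{k-1}.
\]
The weights $\pi_k$ are nonnegative and sum to $1-1/H_\lambda$. By the Cauchy--Schwarz inequality, $S=(A+A^T)/2$ therefore satisfies
\begin{equation}\label{e:S}
M_\mu/H_\lambda\preceq S\preceq2M_\mu .
\end{equation}
We measure errors in the \emph{$\mu$-norm} $\|\Phi u\|_\mu=|u|_{M_\mu}$, as in \cite{ts}, and in the \emph{energy norm} $\|\Phi u\|_{\cal E}=|u|_S$. They coincide for $\lambda=1$. For $\lambda=0$, one has $\|f\|^2_{\cal E}=(1-\gamma)\|f\|_\mu^2+\frac\gamma2\E(f(X_1)-f(X_0))^2$, a norm whose relevance to temporal differences was pointed out in \cite{ollivier,liu}.

\section{Main results}\label{s:main}

Let $\beta_k$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. We keep the mixing assumption of \cite{ts}, written with a time scale $\tau$.
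\begin{assm}\label{a:mix}
There are $\overline\beta,\kappa>0$ and $\tau\ge1$ such that $\beta_k\le\overline\beta e^{-(k/\tau)^\kappa}$ for all $k\ge1$.
\end{assm}
Given $\delta\in(0,1)$, let $t_n$ be the smallest integer $t\ge1$ such that
\begin{equation}\label{e:t}
\sum_{k\ge1}\left(\sqrt{\beta_{kt}}+\rho^{kt}\right)\le\delta_n:=\frac{\delta}{n^4}.
\end{equation}
Then $t_n$ is nondecreasing and $t_n=\tilde O(\tau+m)$. We set
\[
\ell_n=\log\frac n\delta,\qquad \eta_n=\frac{KH_\lambda t_n\ell_n}{n}.
\]
The first-order term of $\hat\theta-\theta$ is the empirical average
\[
\xi_n=A^{-1}(\hat b-\hat A\theta)=\frac1n\sum_{i=1}^nA^{-1}z_i\Delta_i,\qquad
\Delta_i=r(X_i)+\gamma v_\lambda(X_{i+1})-v_\lambda(X_i).
\]
The limit $C=\lim n\E[\xi_n\xi_n^T]$ exists (Lemma~\ref{l:conc}) and is the asymptotic covariance of the algorithm. Let $\|\cdot\|$ be one of our two norms and $W\in\{M_\mu,S\}$ its matrix. Define
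\[
\sigma^2=\tr(WC),\qquad \varsigma^2=\|W^{1/2}CW^{1/2}\|_2,\qquad
B=\sup_x\|\Phi A^{-1}\phi(x)\|\cdot\sup\Big|\sum_{j=0}^k\rho^j\Delta_j\Big|,
\]
where the last supremum is over $k\ge0$ and over trajectories.

\begin{thm}\label{t:main}
Under Assumptions~\ref{a:feat} and~\ref{a:mix}, fix $\lambda\in[0,1]$, $\delta\in(0,1)$, $\alpha\in(0,1]$ and one of the two norms. Put $x_n=\log\frac{24\log n}{\alpha^2\delta}$ and
\[
\varepsilon_n=c(1+\eta_n)\sqrt{\eta_n}\ \text{ for the energy norm},\qquad
\varepsilon_n=c\sqrt{d_\lambda\eta_n(1+\eta_n)}\ \text{ for the $\mu$-norm}.
\]
The following holds with probability at least $1-\delta$. For every $n$ such that
\begin{equation}\label{e:burn}
n\ge cK(t_n\ell_n+H),
\end{equation}
the matrix $\hat A$ is invertible, and
\begin{align}
\|\hat v_\lambda-v_\lambda-\Phi\xi_n\|&\le\varepsilon_n\|\Phi\xi_n\|,\label{e:lin}\\
\|\hat v_\lambda-v_\lambda\|&\le(1+\varepsilon_n)\left[(1+\alpha)\frac{\sigma+\varsigma\sqrt{2x_n}}{\sqrt n}+\frac{cBt_{2n}(\ell_n+x_n)}n\right].\label{e:rate}
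\end{align}
\end{thm}

The right side of \eqref{e:rate} is $(1+\alpha)(\sigma+\varsigma\sqrt{2x_n})/\sqrt n+\tilde O(1/n)$. Here $\sigma$ is the root mean square norm of the Gaussian limit. The term in $\varsigma$ is exact as well.

\begin{cor}\label{c:lil}
Almost surely, $\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\,\|\hat v_\lambda-v_\lambda\|=\varsigma$.
\end{cor}

A bound on the global error $\|v-\hat v_\lambda\|_\mu$ follows by adding to \eqref{e:rate} the estimate $\|v-v_\lambda\|_\mu\le H_\lambda\min_u\|v-\Phi u\|_\mu$ of \cite{tvr}.

\begin{remark}
Write $K_0=dL^2/\nu$, and choose $K\le K_0$. Up to logarithms, Theorem~1 of \cite{ts} needs $n\ge K_0^2H^2m\tau$ and has leading term $\Vm K_0H\sqrt{m\tau/n}$. Condition \eqref{e:burn} only needs $n\ge\tilde O(K(\tau+H))$. Moreover, for the $\mu$-norm and any $n$ satisfying \eqref{e:burn}, we will check that
\begin{equation}\label{e:crude}
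\varsigma\le\sigma\le c\Vm H_\lambda\sqrt{Kt_n},\qquad B\le3\Vm KH_\lambda .
\end{equation}
Even with these crude estimates, our leading term is $\tilde O(\Vm H_\lambda\sqrt{K(\tau+m)/n})$.
\end{remark}

Say that the algorithm is in its \emph{linear regime} when \eqref{e:lin} holds with $1/2$ in place of $\varepsilon_n$. For $\tau\ge m$, Theorem~\ref{t:main} guarantees this from $\tilde O(K\tau H_\lambda)$ samples in the energy norm, and from $\tilde O(K\tau H_\lambda d_\lambda)$ samples in the $\mu$-norm. We now show that both thresholds are sharp. A \emph{$(K,\tau)$-problem} is one with leverage at most $K$ and $\beta_k\le e^{-k/\tau}$.

\begin{thm}\label{t:any}
Let $\lambda\in[0,1]$, $K\ge4$, $\tau\ge1$ and $K\tau\le n\le K\tau H_\lambda$. There are two $(K,\tau)$-problems, with the same three states, the same reward and the same single feature $\phi$, such that in either norm both satisfy
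\[
\frac\sigma{\sqrt n}+\frac{\tau B}n\le\frac{c\,n}{K\tau H_\lambda}\,\Vm\|\phi\|.
\]
Yet every estimator $\tilde\theta$ based on $X_1,\dots,X_{n+1}$ has, on one of the two, $\|\Phi\tilde\theta-v_\lambda\|\ge\Vm\|\phi\|/82$ with probability at least $2/5$.
\end{thm}

Every estimator thus loses a factor of order $K\tau H_\lambda/n$ with respect to the problem-dependent rate, remainder included. For $\tau\ge m$ and $d=1$, this matches the $\mu$-norm factor $1+\varepsilon_n$ in \eqref{e:rate} up to logarithms. The bracket in \eqref{e:rate} bounds $\|\Phi\xi_n\|$ with high probability even without \eqref{e:burn} (see Section~\ref{s:end}), so the linear regime cannot begin earlier either. The next result shows that LSTD($\lambda$) does pay the further factor $d_\lambda$ in the $\mu$-norm.

\begin{thm}\label{t:lstd}
Let $\lambda\in[0,1]$, $d\ge2$, $K\ge8d$, and let $\tau\ge H$ be an integer. There is a $(K,\tau)$-problem with at most $d$ features such that, for every $n\ge2$ with $cK\tau H_\lambda\log^2n\le n\le K\tau H_\lambda d_\lambda/c$, with probability at least $10^{-3}$,
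\[
\|\hat v_\lambda-v_\lambda\|_\mu>\frac1c\sqrt{\frac{K\tau H_\lambda d_\lambda}n}\ \max\left\{\frac\sigma{\sqrt n},\ \|\Phi\xi_n\|_\mu\right\},
\]
where $\sigma$ refers to the $\mu$-norm.
\end{thm}

This matches $\varepsilon_n$ up to a logarithm over the whole range of $n$. If the range is empty, then $d_\lambda$ is only polylogarithmic and Theorem~\ref{t:any} already gives the threshold.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

We first bound sums built on eligibility traces in terms of their long-run variances. These variances ignore boundary terms, so we may then sum $\hat A$ by parts in either direction of time. This is what gives control on both sides of the matrix.

Replacing $\phi$ by $M_\mu^{-1/2}\phi$ changes none of the functions or norms in the theorem. In this section we therefore assume $M_\mu=I$ and $|\phi|^2\le K$.

\subsection{Concentration inequality for trace-based estimates}

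Mixing is used through one inequality. Let $Y,Y'$ be random matrices such that $\|Y-Y'\|_2\le e_0$, $\|Y'\|_2\le R$, and $Y'$ is a function of $(X_k)_{k\ge i+j}$. Then
\begin{equation}\label{e:mix}
\big\|\E[Y\mid X_k,\,k\le i]-\E Y\big\|_{L^2}\le2e_0+2R\sqrt{\beta_j}.
\end{equation}
Indeed, the total variation distance between the conditional and unconditional laws of $(X_k)_{k\ge i+j}$ lies in $[0,1]$ and has mean $\beta_j$. The definition of $\beta_j$ is symmetric, so \eqref{e:mix} also holds with time reversed.

Let $\psi:\X\to\R^d$ and $a:\X^2\to\R^{d'}$ be bounded, with $d'\le d$. Write $a_i=a(X_i,X_{i+1})$ and $B_0=\sup|\psi|\cdot\sup|\sum_{j=0}^k\rho^ja_j|$. Define
\[
G_i^s=\sum_{s<k\le i}\rho^{i-k}\psi(X_k)a_i^T,\qquad G=\E G_0^{-\infty},\qquad T_n=\sum_{i=1}^n(G_i^0-G).
\]

\begin{lemma}\label{l:conc}
The limits $C_1=\lim\frac1n\E[T_nT_n^T]$ and $C_2=\lim\frac1n\E[T_n^TT_n]$ exist. Let $N\ge\max\{3,d\}$, and let $t$ satisfy \eqref{e:t} for $n=N$. There is an event $\Omega_N$, of probability at least $1-c\delta/N^3$, on which
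\begin{equation}\label{e:mat}
\|T_N\|_2\le c\sqrt{N\ell_N\max\{\|C_1\|_2,\|C_2\|_2\}}+cB_0t\ell_N .
\end{equation}
If $d'=1$, then for every $x\ge1$,
\begin{equation}\label{e:vec}
\P\Big(\Omega_N\cap\Big\{\max_{n\le N}|T_n|>\sqrt{N\,\tr\,C_1}+\sqrt{2Nx\|C_1\|_2}+cB_0t(\ell_N+x)\Big\}\Big)\le e^{-x}.
\end{equation}
\end{lemma}

Inequalities such as \eqref{e:mat} are known for uniformly ergodic chains \cite{pxz}. We need $\beta$-mixing chains and infinite traces, so we give a proof in Appendix~\ref{s:app}. The next lemma estimates the variances that will occur.

\begin{lemma}\label{l:var}
Let $y_i=\sum_{k\ge0}h_k(X_{i-k})$ or $y_i=\sum_{k\ge0}h_k(X_{i+k})$, where the real functions $h_k$ satisfy $\sum_k\sup|h_k|\le D$ and $\sum_{k>j}\sup|h_k|\le D\rho^j$ for all $j$. Then, for every $n$,
\[
\limsup_{N\to\infty}\frac1N\E\Big|\sum_{i=1}^N(\phi_iy_i-\E[\phi_0y_0])\Big|^2\le8Kt_n\left(\E y_0^2+D^2\delta_n^2\right).
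\]
\end{lemma}
\begin{proof}
By time reversal it suffices to treat the first form. Let $t=t_n$ and $Y_i=\phi_iy_i-\E[\phi_0y_0]$. The left side is at most $\sum_{k\in\mathbb Z}|\E Y_0^TY_k|$. The lags $|k|<2t$ contribute at most $4t\|Y_0\|_{L^2}^2$. For $j\ge1$ and $2jt\le k<2(j+1)t$, truncate $y_k$ at lag $jt$ and apply \eqref{e:mix}:
\[
|\E Y_0^TY_k|\le2\|Y_0\|_{L^2}\sqrt KD\big(\rho^{jt}+\sqrt{\beta_{jt}}\big).
\]
By \eqref{e:t}, the lags $|k|\ge2t$ contribute at most $8t\|Y_0\|_{L^2}\sqrt KD\delta_n$. We conclude with $\|Y_0\|^2_{L^2}\le K\E y_0^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{s:end}

Write $\epsilon_A=\hat A-A$ and $\hat S=(\hat A+\hat A^T)/2$. Since $z_i-\gamma z_{i-1}=\phi_i-(\gamma-\rho)z_{i-1}$, summation by parts gives
\begin{equation}\label{e:parts}
n\hat A=\sum_{i=1}^n\phi_i\phi_i^T-\sum_{1\le i<j\le n}\pi_{j-i}\phi_i\phi_j^T-\gamma z_n\phi_{n+1}^T .
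\end{equation}
The main step is that the energy norm dominates the fluctuations of this matrix on both sides.

\begin{lemma}\label{l:energy}
Let $E_N$ be the matrix $N(\hat A-A)$ built from $N$ transitions. For all $u\in\R^d$ and $n\ge KH$,
\[
\limsup_{N\to\infty}\frac1N\E|E_N^Tu|^2\le cKt_n|u|_S^2,\qquad
\limsup_{N\to\infty}\frac1N\E|E_Nu|^2\le cKt_n|u|_S^2 .
\]
\end{lemma}
\begin{proof}
Let $w_i^\pm=\phi_i-\sum_{k\ge1}\pi_k\phi_{i\pm k}$. Because $\sum_kk\pi_k<\infty$, Equation~\eqref{e:parts} yields
\[
E_N=\sum_{i=1}^N\big(w_i^-\phi_i^T-A\big)+O(1)=\sum_{i=1}^N\big(\phi_i(w_i^+)^T-A\big)+O(1),
\]
with centered summands and remainders bounded uniformly in $N$. Put $f=u^T\phi_0$ and $F=\sum_k\pi_ku^T\phi_{\pm k}$. As $\sum_k\pi_k\le1$, we have $\E F^2\le\E f^2$. Hence
\[
\E(u^Tw_0^\pm)^2=\E(f-F)^2\le2\E[f(f-F)]=2|u|_S^2 .
\]
Apply Lemma~\ref{l:var} with $D=2\sqrt K|u|$, taking $y_i=u^Tw_i^-$ for the first claim and $y_i=u^Tw_i^+$ for the second. The extra term satisfies $D^2\delta_n^2\le4|u|^2/H\le4|u|_S^2$ by \eqref{e:S}.
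\end{proof}

Fix $n$ satisfying \eqref{e:burn}. Write $t=t_n$, $\eta=\eta_n$ and $s=Kt\ell_n/n=\eta/H_\lambda$.

\paragraph{Controlling $\epsilon_A$.}
For every $k\ge0$,
\begin{equation}\label{e:tel}
\Big|\sum_{j=0}^k\rho^j(\phi_j-\gamma\phi_{j+1})\Big|=\Big|\phi_0-\sum_{j=1}^k\pi_j\phi_j-\gamma\rho^k\phi_{k+1}\Big|\le2\sqrt K,
\end{equation}
because $\sum_{j\le k}\pi_j+\gamma\rho^k\le\gamma$. Given symmetric matrices $U,V$, apply Lemma~\ref{l:conc} with $N=n$, $\psi=U\phi$ and $a_i=V(\phi_i-\gamma\phi_{i+1})$. Then $T_n=nU\epsilon_AV$ and $B_0\le2K\|U\|_2\|V\|_2$. By Lemma~\ref{l:energy},
\begin{equation}\label{e:C12}
\|C_1\|_2\le cKt\|V\|_2^2\|USU\|_2,\qquad \|C_2\|_2\le cKt\|U\|_2^2\|VSV\|_2 .
\end{equation}
Let $Q=S+c_1sI$ with $c_1\ge1$, and $\omega=\|Q^{-1}\|_2$. Then $\omega\le H_\lambda$ and $s\omega\le\min\{\eta,1/c_1\}$.

For $U=V=Q^{-1/2}$, \eqref{e:mat} bounds $\|U\epsilon_AV\|_2$ by $c(\sqrt{s\omega}+s\omega)$, where $c$ does not depend on $c_1$. We can thus fix a universal $c_1$ such that
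\begin{equation}\label{e:two}
\|Q^{-1/2}\epsilon_AQ^{-1/2}\|_2\le\min\{c\sqrt\eta,\,1/2\}.
\end{equation}
For $U=Q^{-1/2}$ and $V=I$, \eqref{e:C12} gives $\|C_1\|_2\le cKt$ and $\|C_2\|_2\le cKtH_\lambda$. In addition, $\|C_2\|_2\le\tr\,C_2=\tr\,C_1\le cKtd$. Therefore
\begin{equation}\label{e:one}
\|Q^{-1/2}\epsilon_A\|_2\le c\sqrt{sd_\lambda}+cs\sqrt\omega\le c\sqrt{sd_\lambda}.
\end{equation}

\paragraph{Controlling $\hat S$.}
This step extends the pathwise contraction argument of \cite{lazaric} to traces. Let $\hat M=\frac1n\sum_{i\le n}\phi_i\phi_i^T$. Apply Lemma~\ref{l:conc} with $0$ in place of $\rho$, $\psi=\phi$ and $a_i=\phi_i$, and bound the variances by Lemma~\ref{l:var} with $y_i=u^T\phi_i$. This gives $\|\hat M-I\|_2\le c(\sqrt s+s)$, which is at most $1/2$ by \eqref{e:burn}. Now use $2ab\le a^2+b^2$ and $|z_n|\le m\sqrt K$ in \eqref{e:parts}:
\begin{equation}\label{e:coer}
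u^T\hat Su\ge\frac{u^T\hat Mu}{H_\lambda}-\frac{mK}n|u|^2\ge\frac1{H_\lambda}\Big(\frac12-\frac{KH}n\Big)|u|^2\ge\frac{|u|^2}{4H_\lambda}.
\end{equation}
In particular $\hat A$ is invertible. Next, \eqref{e:two} implies $\hat S\succeq S-Q/2=Q/2-c_1sI$. Combining this with \eqref{e:coer},
\begin{equation}\label{e:Q}
Q\preceq(2+8c_1\eta)\hat S .
\end{equation}

\paragraph{Controlling $\xi_n$.}
We cut time into geometric epochs, as is usual for time-uniform bounds \cite{howard}. Take $\psi=W^{1/2}A^{-1}\phi$ and $a_i=\Delta_i$ in Lemma~\ref{l:conc}. Then $G=0$, $|T_n|=n\|\Phi\xi_n\|$, $B_0=B$, $\tr\,C_1=\sigma^2$ and $\|C_1\|_2=\varsigma^2$. For $k\ge1$, put
\[
N_k=\lfloor(1+\alpha)^k\rfloor,\qquad x^{(k)}=\log\frac{8k^{1+\alpha}}{\alpha\delta},
\]
and apply \eqref{e:vec} with these values whenever $N_k\ge cK$. The failure probabilities $e^{-x^{(k)}}$ sum to at most $\delta/4$.

For any $n\ge cK$, the first $k$ with $(1+\alpha)^k\ge n$ satisfies $n\le N_k\le(1+\alpha)n$ and $k\le3\log(n)/\alpha$. Hence $x^{(k)}\le(1+\alpha)x_n$, and $\|\Phi\xi_n\|$ is at most the bracket in \eqref{e:rate}.

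\paragraph{Conclusion of the proof.}
We have used at most four events $\Omega_N$ for each $N\ge cK$. If the constant in \eqref{e:burn} is large enough, their complements have total probability at most $\delta/2$. All the above bounds therefore hold together, for all $n$ satisfying \eqref{e:burn}, with probability at least $1-\delta$.

Let $y=\hat\theta-\theta-\xi_n$. From $\hat A(\hat\theta-\theta)=A\xi_n$ we get $\hat Ay=-\epsilon_A\xi_n$, and so $|y|_{\hat S}^2=-y^T\epsilon_A\xi_n$.

For the energy norm, \eqref{e:Q} and \eqref{e:two} give
\[
|y|_Q^2\le c(1+\eta)\min\{\sqrt\eta,1\}\,|y|_Q|\xi_n|_Q .
\]
Since $S\preceq Q\preceq(1+c_1\eta)S$, it follows that $|y|_S\le c(1+\eta)\sqrt\eta\,|\xi_n|_S$.

For the $\mu$-norm, \eqref{e:one} and \eqref{e:Q} give $|y|_{\hat S}^2\le c\sqrt{(1+\eta)sd_\lambda}\,|y|_{\hat S}|\xi_n|$. By \eqref{e:coer},
\[
|y|\le2\sqrt{H_\lambda}\,|y|_{\hat S}\le c\sqrt{d_\lambda\eta(1+\eta)}\,|\xi_n| .
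\]
This proves \eqref{e:lin}, and \eqref{e:rate} follows by the triangle inequality. \qed

\paragraph{Proof of \eqref{e:crude}.}
By \eqref{e:S}, $\|A^{-1}\|_2\le H_\lambda$. As $|b|\le mR_{\max}$, we get $|\theta|\le\Vm$. By \eqref{e:tel}, $|\sum_{j\le k}\rho^j\Delta_j|\le mR_{\max}+2\sqrt K|\theta|\le3\sqrt K\Vm$, which bounds $B$. With $N$ transitions, $N(\hat b-\hat A\theta)=\sum_{i\le N}\phi_iy_i+O(1)$, where $y_i=\sum_{k\ge0}\rho^kr(X_{i+k})-\theta^Tw_i^+$. Since $\E y_0^2\le9\Vm^2$, Lemma~\ref{l:var} with $D=3\sqrt K\Vm$ bounds $\sigma$. \qed

\paragraph{Proof of Corollary~\ref{c:lil}.}
The upper bound follows from \eqref{e:rate} by letting $\alpha$ and $\delta$ tend to $0$. By \eqref{e:lin}, it remains to bound $|T_n|=n\|\Phi\xi_n\|$ from below. By \eqref{e:gordin} in the appendix, $T_{qJ}=\sum_{j\le J}D_j^*+g_0-g_J+O(1)$. The sequence $(g_J)$ is stationary and square integrable, so $g_J=o(\sqrt J)$ almost surely. The $D_j^*$ are stationary martingale differences with covariance $qC_1$, and they are ergodic because the chain is mixing. For real such sequences, the upper limit of the partial sums divided by $\sqrt{2J\log\log J}$ is the standard deviation \cite{stout}. We apply this along a top eigenvector of $C_1$. \qed

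\section{Proofs of Theorems~\ref{t:any} and~\ref{t:lstd}}\label{s:lower}

Both proofs use the following chains. Let $\iota$ be a $\mu$-preserving involution of a finite set. At each step, with probability $1/\tau$, the chain \emph{resets} to a fresh draw from $\mu$. Otherwise it moves from $x$ to $\iota(x)$. Then $\beta_k\le(1-1/\tau)^k\le e^{-k/\tau}$, and the waiting time for a reset has second moment at most $2\tau^2$.

If $f$ has mean zero and $f\circ\iota=\pm f$, then $Pf=\pm(1-1/\tau)f$. Hence $(I-\gamma P)(I-\rho P)^{-1}f=\chi_\pm f$, where
\begin{equation}\label{e:chi}
\chi_\pm=\frac{1\mp\gamma(1-1/\tau)}{1\mp\rho(1-1/\tau)},\qquad 1\le\chi_-\le2,\qquad 0<\chi_+\le\frac mH+\frac m\tau .
\end{equation}

\subsection{Proof of Theorem~\ref{t:any}}

We use Le Cam's two-point method. The idea is that excursions too rare to be observed can account for most of $A$. Let
\[
\X=\{-1,0,1\},\qquad \iota(x)=-x,\qquad \mu(\pm1)=p/2,\qquad \phi(x)=1+x\sqrt K/2,\qquad r\equiv1 .
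\]
Then $|\phi|\le\sqrt K$ and $M_\mu\ge1$, so this is a $(K,\tau)$-problem, with $\Vm=H$. By \eqref{e:chi},
\[
A=\frac1{H_\lambda}+\frac{\chi_-pK}4,\qquad b=m,\qquad \theta=\frac H{1+y}\quad\text{with }y=\frac{\chi_-pKH_\lambda}4 .
\]
The first problem has $p=0$. There $\theta=H$ and $\Delta_i=0$, so $\sigma=B=0$.

The second problem has $p=\tau/(10n)$. There $y\ge K\tau H_\lambda/(40n)\ge1/40$, $pK/4\le A\le2$ and $m=A\theta\le2\theta$. By \eqref{e:tel},
\[
\frac B{\|\phi\|}\le\frac{\sqrt K}A\big(m+2\sqrt K\theta\big)\le\frac{16\theta}p .
\]

To bound $\sigma=\sqrt C\,\|\phi\|$, consider $N$ transitions and let $N\to\infty$. By \eqref{e:parts}, $N(\hat b-\hat A\theta)$ differs by $O(1)$ from
\[
F=m\sum_{i\le N}\phi_i-\theta\sum_{i\le N}\phi_i^2+\theta\sum_{i<j\le N}\pi_{j-i}\phi_i\phi_j ,
\]
and $\E F=O(1)$. Changing one state changes $F$ by at most $9K\theta$. The trajectory is a function of $X_1$ and of independent pairs, each made of a reset indicator and a fresh draw.

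Resample the pair at time $i>1$. Nothing changes unless one of the two indicators equals $1$ and, in addition, $X_{i-1}$ or one of the two draws is nonzero. This has probability at most $6p/\tau$. The change stops at the next reset, whose time is independent of that event. The Efron--Stein inequality, $\mathrm{Var}\,F\le\frac12\sum_i\E(F-F^{(i)})^2$ with $F^{(i)}$ the value after resampling, thus gives $\mathrm{Var}\,F\le cNp\tau K^2\theta^2+O(1)$. Hence $C\le cp\tau K^2\theta^2/A^2\le c\tau\theta^2/p$, and
\[
\frac\sigma{\sqrt n}+\frac{\tau B}n\le c\theta\|\phi\|\le\frac{cH\|\phi\|}y .
\]
This proves the first claim.

The trajectory stays at $0$ with probability $1$ in the first problem, and with probability at least $1-p-np/\tau\ge4/5$ in the second. The two values of $\theta$ differ by $Hy/(1+y)\ge H/41$. Given this trajectory, any estimator, even a randomized one, is therefore at distance at least $H/82$ from one of them with probability at least $1/2$. \qed

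\subsection{Proof of Theorem~\ref{t:lstd}}

Here the noise in $\hat A$ carries the error on one rapidly varying feature over to many slowly varying ones.

\paragraph{The problem.}
Let $k=\min\{d-1,\lfloor H_\lambda\rfloor\}\ge d_\lambda/2$ and $p=4/K\le1/4$. A state consists of a type in $\{0,1,2\}$ and of signs $(s,\zeta,\omega)\in\{\pm1\}\times\{\pm1\}^k\times\{\pm1\}$. Under $\mu$, the signs are uniform and independent of the type. The map $\iota$ flips $s$ only. The features are $\phi=(f,g)\in\R^k\times\R$, and
\[
\begin{array}{c|c|c|c|c}
\text{type}&\text{probability}&f&g&r\\\hline
0&1-2p&\zeta&0&0\\
1&p&s\zeta/\sqrt{pH_\lambda}&s/\sqrt p&0\\
2&p&0&s/\sqrt p&s\omega
\end{array}
\]
The matrix $M_\mu$ is diagonal with entries in $[1/2,2]$, and $|f|^2,g^2\le1/p$. The leverage is thus at most $K$. By \eqref{e:chi} and $\tau\ge H$, the matrix $A$ is diagonal, with
\[
I/H_\lambda\preceq A_{ff}=\big((1-2p)\chi_++\chi_-/H_\lambda\big)I\preceq4I/H_\lambda,\qquad A_{gg}=2\chi_-\in[2,4].
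\]
Averaging over $\omega$ gives $b=0$. So $\theta=0$ and $\xi_n=A^{-1}\hat b$, which we write $(\xi_f,\xi_g)$.

The resets cut the trajectory into runs. Let ${\cal H}$ be generated by the reset times, the types and the signs $s_i$. Given ${\cal H}$, the signs $\zeta_R,\omega_R$ of the runs $R$ are independent and uniform.

Call a run \emph{long} if it lies in $\{1,\dots,n\}$ and has length at least $8\tau$. Divide time into windows of length $10\tau$. Since $\tau\ge2$, a window has probability at least $1/c$ of containing a reset in its first $\tau$ steps, none in the next $8\tau$, and one in the last $\tau$. The resulting long run has type $1$ with probability $p$, and likewise type $2$. These events are independent across windows, and $np/\tau$ is large. By Chebyshev's inequality, with probability at least $1/2$,
\begin{equation}\label{e:long}
\text{there are at least $np/(c\tau)$ long runs of each of the types $1$ and $2$.}
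\end{equation}
We will also use that $\Lambda_l=\sum_{j=1}^l\frac{1-(-\rho)^j}{1+\rho}$ has terms in $[0,1]$ and satisfies $l/2\le\Lambda_l\le l$.

\paragraph{Controlling $\hat b$.}
We have $n\hat b=\sum_R\omega_Ru_R$, where the sum is over runs of type $2$ and $u_R=\sum_{i\in R,\,i\le n}s_iz_i$. Suppose this last sum has $l$ terms. As $s_i$ alternates, the trace inherited from earlier runs enters $u_R$ with a coefficient of modulus at most $1$. Therefore
\[
|u_{R,f}|\le m/\sqrt p,\qquad |u_{R,g}-\Lambda_l/\sqrt p|\le m/\sqrt p .
\]
The expected number of these runs is at most $p(1+n/\tau)$, and $m\le H_\lambda m=H\le\tau$. It follows that, for all $n\ge\tau$,
\begin{equation}\label{e:xi}
\E|\xi_n|^2\le c\tau/n,\qquad\text{and hence}\qquad\sigma^2\le c\tau .
\end{equation}
The numbers $u_{R,g}$ are ${\cal H}$-measurable, and are at least $3\tau/\sqrt p$ for long runs. On the event \eqref{e:long} we thus have $\E[\xi_g^2\mid{\cal H}]\ge\tau/(cn)$.

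\paragraph{Controlling $\hat A_{fg}$.}
Splitting the trace according to runs gives
\[
n\hat A_{fg}=\sum_{i\le n}z_{i,f}\big(g(X_i)-\gamma g(X_{i+1})\big)=\sum_R\zeta_Ra_R,
\]
with ${\cal H}$-measurable scalars $a_R$. Consider a long run of type $1$ and length $l$. Its first $l-1$ steps contribute $(1+\gamma)\Lambda_{l-1}/(p\sqrt{H_\lambda})$ to $a_R$. All later steps together contribute at most $2m/(p\sqrt{H_\lambda})$ in modulus. So $a_R\ge\tau/(p\sqrt{H_\lambda})$, and on the event \eqref{e:long},
\[
\E\big[|\hat A_{fg}|^2\mid{\cal H}\big]=\frac k{n^2}\sum_Ra_R^2\ge\frac{kK\tau}{cH_\lambda n}.
\]

\paragraph{Conclusion of the proof.}
A Rademacher sum $Z$ with vector coefficients satisfies $\E|Z|^4\le3(\E|Z|^2)^2$. The Paley--Zygmund inequality then gives $\P(|Z|^2\ge\E|Z|^2/2)\ge1/12$. Given ${\cal H}$, the variables $\xi_g$ and $\hat A_{fg}$ are independent sums of this kind. With probability at least $1/288$, therefore,
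\[
|\xi_g|\ge\frac1c\sqrt{\frac\tau n}\qquad\text{and}\qquad|\hat A_{fg}|\ge\frac1c\sqrt{\frac{kK\tau}{H_\lambda n}} .
\]
By \eqref{e:xi} and Markov's inequality, $|\xi_n|\le c\sqrt{\tau/n}$ except with probability $10^{-3}$. We also use the event constructed in Section~\ref{s:end}, with $\delta=10^{-3}$. All these events hold together with probability at least $10^{-3}$.

Here $t_n\le c\tau\log n$, so the lower bound on $n$ implies \eqref{e:burn} and makes $\eta_n$ as small as we wish. Then $Q\preceq2S=2A$, and \eqref{e:two} gives $\|\hat A_{ff}\|_2\le8/H_\lambda$. Inequality \eqref{e:lin} in the energy norm gives $|\hat\theta_g-\xi_g|\le c\sqrt{\eta_n}|\xi_n|\le|\xi_g|/2$.

The first $k$ rows of $\hat A\hat\theta=A\xi_n$ read $\hat A_{ff}\hat\theta_f=A_{ff}\xi_f-\hat A_{fg}\hat\theta_g$. Hence
\[
|\hat\theta_f|\ge\frac{H_\lambda}8|\hat A_{fg}||\hat\theta_g|-\frac{|\xi_f|}2\ge\Big(\frac1c\sqrt{\frac{kK\tau H_\lambda}n}-c\Big)\sqrt{\frac\tau n}.
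\]
The upper bound on $n$ makes the first term in parentheses at least twice the second. Finally, $\|\hat v_\lambda-v_\lambda\|_\mu\ge|\hat\theta_f|/\sqrt2$, while $\sigma/\sqrt n$ and $\|\Phi\xi_n\|_\mu$ are at most $c\sqrt{\tau/n}$. \qed

\section{Conclusion and Future Work}\label{s:conc}

LSTD($\lambda$) satisfies a time-uniform bound with an exact leading term, after a burn-in that is linear in the leverage and additive in the mixing time and the horizon. In the worst case its linear regime begins, up to logarithms, at $K\tau H_\lambda$ samples in the energy norm and at $K\tau H_\lambda\min\{d,H_\lambda\}$ samples in the $\mu$-norm.

We have shown the first threshold to be sharp for $\tau\ge m$, and the second for $\tau\ge H$. Chains that mix faster may need fewer samples, and we do not claim that condition \eqref{e:burn} is itself optimal. It also remains open whether another estimator can avoid the factor $\min\{d,H_\lambda\}$.

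\appendix
\section{Proof of Lemma~\ref{l:conc}}\label{s:app}

We use Gordin's martingale approximation \cite{gordin} on blocks, together with the idea of truncating the trace from \cite{ts}. Two martingale inequalities are needed. In both, $\E_{j-1}$ denotes conditional expectation given the past.

\begin{lemma}[Matrix Freedman inequality \cite{tropp}]\label{l:freed}
Let $Y_1,\dots,Y_J$ be matrix martingale differences with at most $d$ rows and columns, and $\|Y_j\|_2\le R$. For $w,y>0$, the probability that $\|\sum_jY_j\|_2>\sqrt{2wy}+Ry$, while $\|\sum_j\E_{j-1}Y_jY_j^T\|_2\le w$ and $\|\sum_j\E_{j-1}Y_j^TY_j\|_2\le w$, is at most $2de^{-y}$.
\end{lemma}

The second follows from the Gaussian smoothing method of Catoni and Giulini \cite{cg}.

\begin{lemma}\label{l:pac}
Let $Y_1,\dots,Y_J$ be martingale differences in $\R^d$ with $|Y_j|\le R$. Let $M_j$ be their partial sums and $\Sigma=\sum_j\E_{j-1}Y_jY_j^T$. For $x\ge1$ and $\sigma,\varsigma\ge0$,
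\[
\P\Big(\max_{j\le J}|M_j|>\sigma+\varsigma\sqrt{2x}+6Rx,\ \ \tr\,\Sigma\le\sigma^2,\ \ \|\Sigma\|_2\le\varsigma^2\Big)\le e^{-x}.
\]
\end{lemma}
\begin{proof}
Assume $R=1$, and put $s=1/(1+\varsigma/\sqrt{2x})$ and $\omega=s/(1+\sigma)$. For $y\in\R^d$,
\[
Z_j(y)=\exp\Big(y^TM_j-\sum_{i\le j}\E_{i-1}\big[e^{y^TY_i}-1-y^TY_i\big]\Big)
\]
is a supermartingale. So is its average over $y\sim{\cal N}(0,\omega I)$, which by Ville's inequality stays below $e^x$ with probability at least $1-e^{-x}$. On that event, change the measure to ${\cal N}(su,\omega I)$ and apply Jensen's inequality. For all unit vectors $u$ and all $j$, we obtain
\[
s\,u^TM_j\le x+\frac{s^2}{2\omega}+\sum_{i\le j}\E_{i-1}\big[e^{a_i+b_i}-1-a_i\big],\qquad a_i=s\,u^TY_i,\quad b_i=\frac{\omega|Y_i|^2}2 .
\]
Since $|a_i|\le s\le1$ and $b_i\le\omega/2\le1/2$,
\[
e^{a_i+b_i}-1-a_i=(e^{a_i}-1-a_i)+e^{a_i}(e^{b_i}-1)\le\frac{1+s}2a_i^2+(1+\omega)b_i+4|a_i|b_i .
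\]
Suppose $\tr\,\Sigma\le\sigma^2$ and $\|\Sigma\|_2\le\varsigma^2$. By $|Y_i|\le1$ and the Cauchy--Schwarz inequality, $\sum_i\E_{i-1}|a_i|b_i\le s\omega\varsigma\sigma/2$. Therefore
\[
|M_j|\le\frac xs+\frac{s(1+s)\varsigma^2}2+\frac s{2\omega}+\frac{\omega(1+\omega)\sigma^2}{2s}+2\omega\varsigma\sigma .
\]
Using $s\varsigma\le\sqrt{2x}$ and $\omega\sigma\le s$, this is at most $\sigma+\varsigma\sqrt{2x}+2x+1+2\sqrt{2x}$.
\end{proof}

\paragraph{Blocks.}
By \eqref{e:t}, $1-t/m\le\rho^t\le1/2$, so $q:=2t\ge m$. Let $s\le p<p'$. In $\sum_{p<i\le p'}G_i^s$, the vector multiplying $\psi(X_k)$ has norm at most $\rho^{(p+1-k)_+}$ times the second factor of $B_0$. Summing over $k$,
\begin{equation}\label{e:block}
\Big\|\sum_{p<i\le p'}G_i^s\Big\|_2\le(p'-p+m)B_0,\qquad
\Big\|\sum_{p<i\le p'}(G_i^s-G_i^{-\infty})\Big\|_2\le\rho^{p-s}mB_0 .
\end{equation}
The first bound also holds for $s=-\infty$, and implies $\|G\|_2\le B_0$. Define
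\[
U_j=\sum_{(j-1)q<i\le jq}(G_i^{-\infty}-G),\qquad \E_j=\E[\,\cdot\mid X_k,\,k\le jq+1],\qquad R=12qB_0 .
\]
Then $\E_jU_j=U_j$ and $\|U_j\|_2\le R/4$. For $k\ge2$, compare $U_k$ with its version whose trace starts at $s=(k-1)t$. Inequalities \eqref{e:block}, \eqref{e:mix} and \eqref{e:t} give
\begin{equation}\label{e:far}
\sum_{k\ge2}\|\E_0U_k\|_{L^2}\le cR\delta_N .
\end{equation}

\paragraph{Two martingales.}
By \eqref{e:far}, $g_j=\sum_{k\ge1}\E_jU_{j+k}$ converges in $L^2$, and
\begin{equation}\label{e:gordin}
D_j^*:=\sum_{k\ge0}(\E_j-\E_{j-1})U_{j+k}=U_j+g_j-g_{j-1}
\end{equation}
defines stationary martingale differences. As $T_n-\sum_{j\le n/q}D_j^*$ is bounded in $L^2$, the limits $C_1,C_2$ exist, with $qC_1=\E D_1^*D_1^{*T}$ and $qC_2=\E D_1^{*T}D_1^*$.

The $D_j^*$ may be unbounded, so we work with $D_j=(\E_j-\E_{j-1})(U_j+U_{j+1})$. We have $\|D_j\|_2\le R$, and $\|D_j-D_j^*\|_{L^2}\le cR\delta_N$ by \eqref{e:far}. Moreover,
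\[
U_j=D_j+(\E_{j-1}U_j-\E_jU_{j+1})+\E_{j-1}U_{j+1},
\]
and the middle term telescopes. Let $J=\lfloor N/q\rfloor$. By \eqref{e:far} and Markov's inequality, $\sum_{j\le J}\|\E_{j-1}U_{j+1}\|_2\le R$ except with probability $cN\delta_N$. In that case, by \eqref{e:block},
\begin{equation}\label{e:approx}
\max_{n\le N}\Big\|T_n-\sum_{j\le n/q}D_j\Big\|_2\le cR .
\end{equation}

\paragraph{Predictable variations.}
Let $V_j=\E_{j-1}D_jD_j^T$ and $V=\E V_j$. Then $0\preceq V_j\preceq R^2I$ and $\|V\|_2^{1/2}\le\|qC_1\|_2^{1/2}+cR\delta_N$.

Starting the trace at $s=t$ changes $D_2$ by at most $2\rho^tmB_0$. By the Markov property, it also makes $D_2$ a function of $(X_k)_{k>t}$. So \eqref{e:mix} and stationarity give $\E\|\E_{j-2}V_j-V\|_2\le cR^2\delta_N$. Except with probability $cN\delta_N$, we thus have
\[
\Big\|\sum_{j\le J}\E_{j-2}V_j\Big\|_2\le w:=J\|V\|_2+R^2 .
\]
The symmetric martingale differences $V_j-\E_{j-2}V_j$ have norm at most $R^2$, and their conditional second moments are at most $R^2\E_{j-2}V_j$. Apply Lemma~\ref{l:freed} to them with $y=4\ell_N$, so that $2de^{-y}\le2\delta/N^3$. We get $\|\sum_jV_j\|_2\le(\sqrt w+R\sqrt y)^2$, and hence
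\begin{equation}\label{e:qv}
\Big\|\sum_{j\le J}\E_{j-1}D_jD_j^T\Big\|_2^{1/2}\le\sqrt{N\|C_1\|_2}+cR\sqrt{\ell_N}.
\end{equation}
The same argument proves \eqref{e:qv} with $D_j^TD_j$ and $C_2$ in place of $D_jD_j^T$ and $C_1$.

\paragraph{Conclusion.}
Apply Lemma~\ref{l:freed} to the $D_j$, with $y=4\ell_N$ and the two bounds \eqref{e:qv}. Together with \eqref{e:approx}, this gives \eqref{e:mat}. Let $\Omega_N$ be the intersection of all the events used so far. Its complement has probability at most $c\delta/N^3$.

If $d'=1$, then $C_2=\tr\,C_1$, and the two bounds \eqref{e:qv} control the norm and the trace of the predictable variation. Lemma~\ref{l:pac}, \eqref{e:approx} and $\sqrt{\ell_Nx}\le\ell_N+x$ then give \eqref{e:vec}. \qed

\end{document}
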